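# Row-aware range approximation without the transpose: nearly optimal error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled row-aware randomized SVD of Palitta and Portaro approximates the range of a matrix $A$ by reading a few rows and multiplying $A$ by a few vectors. Its guarantee requires low coherence. We determine, up to powers of $\log m$, the best spectral-norm accuracy that these two operations allow on arbitrary real $m\times n$ matrices, $m\ge n$. Suppose that $p$ products and $s$ rows are available, with both numbers between $k\operatorname{polylog}(m)$ and a small multiple of $n$. Then the optimal worst-case ratio between the error of a $k$-dimensional range approximation and $\sigma_{k+1}(A)$ is
$$\min\Big\{\sqrt{n/p},\ (n/s)^{1/4}+\sqrt{n/(ps)}\Big\}.$$
For a rank-$k$ approximation of $A$ itself, the optimal ratio is $\sqrt{n/s}$. The lower bounds hold for all adaptive randomized algorithms. The new upper bound comes from an iterated row-aware scheme that needs neither low coherence nor a singular value gap. For fixed $k$ and $p\ge s$, the optimal range ratio is attained with polynomial arithmetic cost. To cover all parameters we use a search whose cost is exponential in $p$.

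**Key words.** Randomized SVD, row subsampling, transpose-free algorithms, query complexity.

**AMS subject classifications.** 65F55, 68W20, 68Q17.

## 1. Introduction

Most randomized low-rank methods begin by computing an orthonormal basis $Q$ for which $\|A-QQ^TA\|$ is small. If $Q$ comes from products with Gaussian vectors, the spectral error involves the Frobenius norm of the whole singular value tail [10]. Power iterations remove this term, but they require products with $A^T$.

Palitta and Portaro [14] proposed to replace the product with $A^T$ by a combination of a few rows of $A$. They point out that a row-aware construction improves the computed range, although not the error of the resulting SVD. They also report good results with far fewer rows than their analysis requires. That analysis depends on the coherence of $A$, which is seldom known.

This paper asks how much accuracy rows and forward products can provide when nothing is assumed about $A$. Let $L=\lceil\log_2m\rceil+1$. Our first contribution is an algorithm that uses $p\ge CkL^3$ products and $s\ge CkL^6$ rows, and returns at most $k$ orthonormal vectors such that, with probability $0.9$,
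$$\|A-QQ^TA\|_2\le C\left(\sigma_{k+1}+L\,\frac{\big(\sum_{j>k}\sigma_j^4\big)^{1/4}}{s^{1/4}}+L^3\,\frac{\big(\sum_{j>k}\sigma_j^2\big)^{1/2}}{\sqrt{ps}}\right).\tag{1.1}$$
The two budgets multiply in the last term. To our knowledge, earlier coherence-free bounds in this setting divide the Frobenius tail only by $\sqrt p$ or by $\sqrt s$.

One step of the algorithm has arithmetic cost exponential in $p$. Replacing it by a truncated SVD gives a polynomial-time method. For that method, (1.1) holds with $\min\{p,s\}$ in place of $s$ in the second term and an extra factor $\sqrt k$ in the third.

Our second contribution is a set of lower bounds for all adaptive algorithms with $p,s\le cn$. Up to logarithms, they show that the better of (1.1) and the Gaussian range finder is worst-case optimal. They also show that approximating $A$ is harder than approximating its range. For $p=s=N$ with $CkL^6\le N\le cn$, the optimal ratios to $\sigma_{k+1}$ are, up to logarithms,
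$$\frac{\sqrt n}{N}+\Big(\frac nN\Big)^{1/4}\quad\text{for the range},\qquad\qquad\sqrt{\frac nN}\quad\text{for the matrix}.$$
The asymmetry noticed in [14] is therefore inherent in this kind of access.

Section 2 describes the model and earlier work. Section 3 presents and analyzes the algorithm, and section 4 proves the lower bounds. Section 5 applies both to obtain the optimal error factors, and section 6 concludes. Standard probabilistic facts are collected in Appendix A.

We assume $1\le k<n\le m$ and exact arithmetic. The matrix $\Sigma_2$ is $\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. The spectral, Frobenius, Schatten-4 and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_4$ and $\|\cdot\|_*$, and vector norms are Euclidean. Rows and columns are written $W_{i:}$ and $W_{:i}$, and $\operatorname{orth}(W)$ is an orthonormal basis of $\operatorname{Range}(W)$. Gaussian matrices have independent standard normal entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

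## 2. Background material and related works

A *$(p,s)$-algorithm* accesses $A$ through at most $p$ products $x\mapsto Ax$ and at most $s$ row reads $i\mapsto A_{i:}$. It may be randomized, and each query may depend on all previous answers. Reading a column is a special case of a product.

The Rsub-RSVD of [14] is such an algorithm. It collects $s$ uniformly chosen rows in $\widetilde A$ and computes $Q=\operatorname{orth}(A\widetilde A^T\Omega)$. Some assumption on $A$ is unavoidable for it. If $A=\operatorname{diag}(M,1,\dots,1)$, the first row is missed with probability $1-s/n$, and the error is then $M$. Coherence also enters the analyses of uniform sampling in [1, 17].

The Gaussian range finder reads no rows. The following bound is [10, Theorem 10.6] with target rank $k+1$. It is trivial if $r\ge n$.

**Theorem 2.1 (Gaussian range finder).** *If $\Omega$ is Gaussian with $r\ge2k+4$ columns and $Z=\operatorname{orth}(A\Omega)$, then*
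$$\mathbb E\|A-ZZ^TA\|_2\le2\sigma_{k+1}+6\|\Sigma_2\|_F/\sqrt r.$$

Sampling $s$ rows by ridge leverage scores gives a bound of the same form, with $s$ in place of $r$, up to logarithms [5]. The limits of forward products alone are studied in [3, 9]. A small sketch is combined with row and column reads in the CUR method of [15].

A Schatten-4 term appears if length-squared sampling [7, 16] is applied to the columns of $AA^T$. However, the norms of those columns are not available in our model. Eigenvectors of matrices with bounded entries are approximated from sampled columns in [2].

We borrow several ideas. Subspace iteration with randomly sparsified iterates is developed in [8, 13], and repeated sampling from a residual in [6]. The right singular vectors of a tall noisy matrix can be accurate when the left ones are not [4]. The fact that the tail shifts the spectrum of a Gaussian sketch almost uniformly is used in [19]. Spiked Gaussian matrices are standard hard instances for adaptive products [18].

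We also need sampling matrices. Fix a sample size $\rho$. For a probability vector $\pi\in\mathbb R^m$, a *$\pi$-sample* is
$$D=\frac1\rho\sum_{t=1}^\rho\frac{e_{i_t}e_{i_t}^T}{\pi_{i_t}},\qquad i_1,\dots,i_\rho\ \text{independent with law }\pi.$$
Thus $\mathbb ED\preceq I$. If the rows of $W$ vanish wherever $\pi$ does, then $\mathbb E[DW]=W$, and the variance formula for independent sums gives [7]
$$\mathbb E\|B(D-I)W\|_F^2\le\frac1\rho\sum_{i:\,\pi_i>0}\frac{\|B_{:i}\|^2\|W_{i:}\|^2}{\pi_i}.\tag{2.1}$$
For $W\ne0$ we write $\pi(W)_i=\|W_{i:}\|^2/\|W\|_F^2$. With $\pi=\pi(W)$, the right-hand side of (2.1) is at most $\|B\|_F^2\|W\|_F^2/\rho$.

## 3. Iterated row-aware range finder

In this section we abbreviate $\sigma=\sigma_{k+1}(A)$, $t_2=\|\Sigma_2\|_F^2$ and $t_4=\|\Sigma_2\|_4^4$. We assume
$$p\ge C_0kL^3,\qquad s\ge C_0kL^6\tag{3.1}$$
for a sufficiently large absolute constant $C_0$, and set
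$$\varepsilon=\frac1{40},\qquad r=\frac k{\varepsilon^4},\qquad\ell=\Big\lfloor\frac p{40L^2}\Big\rfloor,\qquad\rho=\Big\lfloor\frac s{60L^3}\Big\rfloor.$$
By (3.1), the ratios $\ell/(k+L)$ and $\rho/(kL^3)$ exceed any constant needed below. We do not optimize constants.

The algorithm enlarges an orthonormal basis $Z$ in successive sweeps. With the current basis we associate
$$R=(I-ZZ^T)A,\qquad K=RR^T,\qquad\Lambda=\|K\|_2.$$
Since $\sigma_j(R)\le\sigma_j(A)$ for all $j$,
$$\sigma_{k+1}(R)\le\sigma,\qquad\|R\|_F^2\le k\Lambda+t_2,\qquad\|K\|_F^2\le k\Lambda^2+t_4.\tag{3.2}$$

### 3.1. Subsampled subspace iteration

A product with $R$ costs one product with $A$. The rows of $R$ are not available, but $R^Tz=A^Tz$ whenever $Z^Tz=0$. We therefore make sparse vectors orthogonal to $Z$ while keeping them sparse. Draw a $\pi(Z)$-sample $D_Z$ and, if $Z^TD_ZZ\succeq I/2$, set
$$O=I-D_ZZ(Z^TD_ZZ)^{-1}Z^T.$$
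Then $Z^TO=0$, and $OW=W$ whenever $Z^TW=0$. The vector
$$KOz=(I-ZZ^T)A(A^TOz)$$
can be computed from one product and the rows in the supports of $z$ and $D_Z$.

**Lemma 3.1 (Oblique projection).** *Suppose that $Z$ has $d\le(20L^2+1)r$ columns. With probability at least $7/8$, the matrix $O$ is defined and*
$$\|K^jO-K^j\|_F\le\varepsilon\|K^j\|_F,\qquad j=1,\dots,L.\tag{3.3}$$

*Proof.* By Proposition A.1, the condition $Z^TD_ZZ\succeq I/2$ fails with probability at most $de^{-\rho/(8d)}\le1/16$. When it holds, $KZ=0$ gives
$$\|K^jO-K^j\|_F\le2\|K^j(D_Z-I)Z\|_F.$$
By (2.1) and Markov's inequality, the right-hand side exceeds $\varepsilon\|K^j\|_F$ for some $j$ with probability at most $4Ld/(\varepsilon^2\rho)\le1/16$. ∎

---

**Algorithm 1.** Subsampled subspace iteration, $\mathrm{SSI}(\pi)$.

1. Draw a $\pi$-sample $D$ and a Gaussian $G\in\mathbb R^{m\times r}$. Set $W_0=D^{1/2}G/\sqrt r$.
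2. Compute $W_1=KOW_0$.
3. For $j=1,\dots,L-1$, draw a $\pi(W_j)$-sample $D_j$ and compute $W_{j+1}=KOD_jW_j$. If $W_j=0$, set $W_{j+1}=0$.
4. Return $W_L$.

*Cost:* $Lr$ products and $L\rho$ rows, besides those of $D_Z$.

---

The first two lines are an Rsub-RSVD step for the residual. In the later steps, the current iterate chooses the rows.

**Lemma 3.2 (Average iteration error).** *Assume $\Lambda>0$, (3.3), and $16L\|K\|_F^2\le\varepsilon^2\rho\Lambda^2$. Then, for every $\pi$,*
$$\mathbb E\|W_L-K^LW_0\|_F^2\le2\varepsilon^2\|K^L\|_F^2.$$

*Proof.* Put $f_j=\|K^j\|_F^2$, $\theta=(f_L/f_1)^{1/(L-1)}$ and $\bar f_j=f_1\theta^{j-1}$. The sequence $f_j$ is log-convex, so $f_j\le\bar f_j$ for $1\le j\le L$, with equality at $j=L$. Also $f_L\ge\Lambda^{2L}$, $f_1\le n\Lambda^2$ and $n\le2^{L-1}$, whence $\theta\ge\Lambda^2/2$.

Since $OW_i=W_i$ for $i\ge1$,
$$W_j=K^jOW_0+N_j,\qquad N_j=\sum_{i=1}^{j-1}K^{j-i}O(D_i-I)W_i.$$
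Each summand of $N_j$ has mean zero given the preceding steps. Moreover, $\mathbb E[W_0W_0^T]\preceq I$ and $\|K^jO\|_F^2\le2f_j$.

We show by induction that $\mathbb E\|W_j\|_F^2\le4\bar f_j$. If this holds for all $1\le i<j$, then (2.1) yields
$$\mathbb E\|N_j\|_F^2\le\frac8\rho\sum_{i=1}^{j-1}\bar f_{j-i}\bar f_i\le\frac{8Lf_1}{\rho\theta}\bar f_j\le\varepsilon^2\bar f_j.$$
Hence $\mathbb E\|W_j\|_F^2\le(2+\varepsilon^2)\bar f_j$, which completes the induction. Finally,
$$W_L-K^LW_0=(K^LO-K^L)W_0+N_L.$$
The two terms are orthogonal in expectation, and each has mean square at most $\varepsilon^2f_L$. ∎

### 3.2. The starting distribution

Lemma 3.2 is useful only if the first sample detects the dominant directions of $R$. This is where a coherence assumption would normally enter.

For $b\in\mathbb R^m_{\ge0}$, let $\operatorname{Box}(b)=\{w:|w_i|\le b_i\text{ for all }i\}$. Draw a Gaussian $\Omega\in\mathbb R^{n\times\ell}$ and compute $Y=R\Omega/\sqrt\ell$. If $Y\neq0$, we choose a nonzero vector $b$ by one of two rules.

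- **Spectral rule.** Let $b$ contain the row norms of a best rank-$k$ approximation of $Y$.
- **Exhaustive rule.** Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^\ell$ with at most $5^\ell$ points. Let $b$ minimize the convex function
$$\Phi(b)=\frac{\|b\|^2}\rho+\max_{z\in\mathcal N}\operatorname{dist}\big(Yz,\operatorname{Box}(b)\big)^2.$$

In both cases the starting distribution is
$$\pi^0=\tfrac12\pi(b)+\tfrac12\pi(Y).\tag{3.4}$$
We say that $\pi$ *$\gamma$-covers* $x\in\mathbb R^n$ if
$$Rx=w'+w'',\qquad(w_i')^2\le\gamma^2\rho\,\pi_i\|x\|^2\ \text{ for all }i,\qquad\|w''\|\le\gamma\|x\|.$$

**Lemma 3.3 (Starting distribution).** *Fix $Z$ with $R\ne0$, and fix $x_1,\dots,x_m\in\mathbb R^n$. With probability at least $7/8$, the distribution $\pi^0$ $\gamma$-covers all these vectors, where*
$$\gamma^2\le C\Big(\frac{k\Lambda}\rho+\sigma^2+\xi\Big),\qquad
\xi=\begin{cases}\dfrac{Lt_2}{\ell\rho}&\text{for the exhaustive rule},\\[2ex]\sqrt{\dfrac{t_4}\ell}+\dfrac{kLt_2}{\ell\rho}&\text{for the spectral rule}.\end{cases}$$

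*Proof.* Write $R=R_1+R_2$, where $R_1$ is the rank-$k$ truncated SVD, with left singular vectors $U$. Put $Y_j=R_j\Omega/\sqrt\ell$, so that $Y_1^TY_2=0$. Let $y$ be the vector of row norms of $Y$, and let $\tau=C\sqrt{L/\ell}\le1/2$. We claim that the following statements hold together with probability at least $7/8$.

- (a) For all $x,x'$ among the $x_i$ and the rows of $R$, we have $|x^T(\Omega\Omega^T/\ell-I)x'|\le\tau\|x\|\|x'\|$. In particular, $\frac12\|R_{i:}\|^2\le y_i^2\le\frac32\|R_{i:}\|^2$.
- (b) $\|Y_1\|_2\le3\sqrt\Lambda$.
- (c) $\operatorname{dist}(Y_2z,\operatorname{Box}(C\tau y))\le C\sigma$ for all $\|z\|\le2$.
- (d) $\big\|Y_2^TY_2-\ell^{-1}\|R_2\|_F^2I\big\|_2\le\Delta:=8\sqrt{t_4/\ell}+16\sigma^2$.

Statement (a) follows from Proposition A.2(ii), polarization and a union bound. Statement (b) follows from Proposition A.2(i).

For (c), fix $z\in\mathcal N$, so that $g=\Omega z$ is standard Gaussian. Consider the distance from $R_2g$ to the box with half-widths $\sqrt{2\ln(4m)}\,\|R_{i:}\|$. It is a $\sigma$-Lipschitz function of $g$. It vanishes with probability at least $1/2$, because the rows of $R_2$ are no longer than those of $R$. By Proposition A.2(iii), it is at most $3\sigma\sqrt\ell$ for all $z\in\mathcal N$, except with probability $5^\ell e^{-9\ell/2}$. The distance to a box is convex, and the ball of radius $2$ lies in $4\operatorname{conv}\mathcal N$. Together with (a), this gives (c).

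For (d), apply Proposition A.2(ii) with $t=4\ell$ to $\|R_2\Omega z\|^2$ for every $z$ in a $1/4$-net, and then use Proposition A.3.

Assume now (a)–(d). By (3.2),
$$\tau^2\|y\|^2\le C(k\Lambda+Lt_2/\ell).\tag{3.5}$$
Let $x$ be a nonzero $x_i$, scaled to unit length, and let $z=\Omega^Tx/\sqrt\ell$. By (a),
$$\|z\|\le2,\qquad Rx-Yz\in\operatorname{Box}(2\tau y).$$
Consequently, if $Yz$ is within distance $\zeta$ of $\operatorname{Box}(4b+C\tau y)$, then (3.4) shows that $\pi^0$ $\gamma$-covers $x$ with
$$\gamma^2=C\Big(\zeta^2+\frac{\|b\|^2+\tau^2\|y\|^2}\rho\Big).\tag{3.6}$$

*Exhaustive rule.* By convexity we may take $\zeta=4\sqrt{\Phi(b)}$, and $\|b\|^2/\rho\le\Phi(b)$. Compare $b$ with the vector $b_i^*=3\sqrt\Lambda\,\|U_{i:}\|+C\tau y_i$. By (b) and (c),
$$\Phi(b)\le\Phi(b^*)\le C\Big(\sigma^2+\frac{k\Lambda+\tau^2\|y\|^2}\rho\Big).$$
The claim follows from (3.5) and (3.6).

*Spectral rule.* Let $P$ project onto the $k$ leading right singular vectors of $Y$. If $z'$ is a unit vector with $Pz'=0$, then
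$$\|Y_1z'\|^2+\|Y_2z'\|^2=\|Yz'\|^2\le\sigma_{k+1}(Y)^2\le\|Y_2\|_2^2.$$
By (d), it follows that $\|Y_1(I-P)\|_2^2\le2\Delta$. Now write
$$Yz=YPz+Y_1(I-P)z+Y_2(I-P)z.$$
The first term lies in $\operatorname{Box}(2b)$, the second has norm at most $2\sqrt{2\Delta}$, and (c) applies to the third. We may thus take $\zeta^2=C\Delta$. Finally,
$$\|b\|^2\le k\|Y\|_2^2\le k(9\Lambda+t_2/\ell+\Delta),$$
and we conclude by (3.5), (3.6) and $k\le\rho$. ∎

### 3.3. The algorithm and its error

A $\pi^0$-sample preserves the length of each fixed dominant vector, but it need not be injective on the dominant subspace. Each sweep therefore calls Algorithm 1 twice. The first call finds the important rows, and the second finds the subspace.

---

**Algorithm 2.** Iterated row-aware range finder.

*Input:* $k,p,s$ satisfying (3.1). *Output:* $Q$ with at most $k$ orthonormal columns.

1. Set $Z=\operatorname{orth}(A\Omega_0)$, with $\Omega_0\in\mathbb R^{n\times r}$ Gaussian.
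2. Repeat the following sweep $20L^2$ times, with fresh randomness.
   - Compute $Y$ and $\pi^0$. Draw $D_Z$ and form $O$.
   - Compute $W=\mathrm{SSI}(\pi^0)$ and $W'=\mathrm{SSI}(\pi(W))$.
   - Replace $Z$ by $\operatorname{orth}([Z,W'])$.

   A sweep is abandoned if $Y=0$, if $O$ is undefined, or if $W=0$.
3. Draw a Gaussian $\Omega_1$ with $16(20L^2+1)r$ columns. Return $Q=ZV$, where $V$ contains the $k$ leading left singular vectors of $Z^TA\Omega_1$, or all of them if there are fewer.

---

**Lemma 3.4 (One sweep).** *Let*
$$\Lambda_*=C\big(\sigma^2+\sqrt{Lt_4/\rho}+\xi\big)$$
*with $C$ sufficiently large. If a sweep changes $K$ into $K'$, then $\|K'\|_2\le\|K\|_2$ and $\operatorname{tr}(K')^{2L}\le\operatorname{tr}K^{2L}$. If $\Lambda>\Lambda_*$, then*
$$\mathbb E\operatorname{tr}(K')^{2L}\le\tfrac12\operatorname{tr}K^{2L}.$$

*Proof.* Put $H=K^L$ and $f=\|H\|_F^2$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{Range}(W')$, with $\Pi=I$ for an abandoned sweep. Since $Z^TW'=0$, we have $K'=\Pi K\Pi$. Jensen's inequality, applied to each eigenvector of $K'$ in $\operatorname{Range}(\Pi)$, gives
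$$\operatorname{tr}(K')^{2L}\le\|\Pi H\|_F^2\le f.$$
This proves the first assertion.

Suppose that $\Lambda>\Lambda_*$. By (3.1) and (3.2),
$$\sigma^2\le\varepsilon\Lambda/2,\qquad16L\|K\|_F^2\le\varepsilon^2\rho\Lambda^2,\qquad\gamma^2\le\varepsilon^2\Lambda,$$
where $\gamma$ is as in Lemma 3.3. The columns of $H$ are $h_i=Rx_i$, with $x_i=R^TK^{L-1}e_i$. With probability at least $3/4$, (3.3) holds and $\pi^0$ $\gamma$-covers these $x_i$. Fix such $O$ and $\pi^0$. It suffices to prove $\mathbb E\|\Pi H\|_F^2\le f/4$.

*The first call.* Let $\nu_i=\|W_{i:}\|$, and define $\eta\ge0$ by
$$\eta^2f=\sum_i(\nu_i-\|h_i\|)^2.$$
We use the inequality $\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le\operatorname{Var}(X)/\mathbb EX$, valid for $X\ge0$ with positive mean.

Split $h_i=w'+w''$ as in the definition of covering. The variable $\|D^{1/2}w'\|^2$ has mean $\|w'\|^2$ and variance at most $\gamma^2\|x_i\|^2\|w'\|^2$. Also $\mathbb E\|D^{1/2}w''\|^2\le\|w''\|^2\le\gamma^2\|x_i\|^2$. Hence
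$$\mathbb E\big(\|D^{1/2}h_i\|-\|h_i\|\big)^2\le9\gamma^2\|x_i\|^2.$$
The same inequality, applied to a chi-squared variable, gives
$$\mathbb E\big(\|W_0^Th_i\|-\|D^{1/2}h_i\|\big)^2\le2\|h_i\|^2/r.$$
By Hölder's inequality,
$$\sum_i\|x_i\|^2=\operatorname{tr}K^{2L-1}\le n^{1/(2L)}f^{1-1/(2L)}\le\sqrt2\,f/\Lambda.$$
The numbers $\|W_0^Th_i\|$ are the row norms of $HW_0$. Lemma 3.2 and Minkowski's inequality therefore yield
$$(\mathbb E\eta^2)^{1/2}\le\sqrt2\,\varepsilon+\sqrt{2/r}+3\cdot2^{1/4}\varepsilon\le7\varepsilon.\tag{3.7}$$

*The second call.* Condition on $W$, and suppose first that $\eta<1$. Then $0<\|\nu\|\le2\sqrt f$. Shrink each column $h_i$ of $H$ to length $\min\{\|h_i\|,\nu_i\}$, and then project it onto the leading $k$-dimensional eigenspace of $K$. The resulting matrix $B$ satisfies
$$\operatorname{rank}B\le k,\qquad\|B_{:i}\|\le\nu_i,\qquad\|B\|_F^2\le f,\qquad\|H-B\|_F\le(\varepsilon+\eta)\sqrt f.$$
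The last bound holds because the remaining eigenvalues contribute at most $n\sigma^{4L}\le\varepsilon^2f$ to $\|H\|_F^2$.

Let $D$ and $W_0$ now refer to the second call, and put $M=BW_0W_0^TB^T-BB^T$. By (2.1),
$$\mathbb E\|B(D-I)B^T\|_F\le2f/\sqrt\rho.$$
By Proposition A.2(iv), applied conditionally on $D$,
$$\mathbb E\|B(W_0W_0^T-D)B^T\|_F\le f\sqrt{2/r}.$$
Since $M$ has rank at most $k$ and $\rho\ge r=k/\varepsilon^4$, we obtain $\mathbb E\|M\|_*\le4\varepsilon^2f$.

As $\Pi W'=0$,
$$\|\Pi B\|_F^2\le\|\Pi BW_0\|_F^2+\|M\|_*\le2\|(B-H)W_0\|_F^2+2\|HW_0-W'\|_F^2+\|M\|_*.$$
Using Lemma 3.2 and $\|\Pi H\|_F^2\le2\|H-B\|_F^2+2\|\Pi B\|_F^2$, we find
$$\mathbb E\big[\|\Pi H\|_F^2\mid W\big]\le\big(6(\varepsilon+\eta)^2+16\varepsilon^2\big)f.$$
This bound is trivially true if $\eta\ge1$. By (3.7), its expectation is at most $400\varepsilon^2f=f/4$. ∎

**Lemma 3.5 (Reduction to rank $k$).** *Let $Z$ have at most $d$ columns. Compute $Q$ as in line 3 of Algorithm 2, with a Gaussian $\Omega_1$ having $16d$ columns. With probability at least $1-2e^{-d/2}$,*
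$$\|A-QQ^TA\|_2\le\|A-ZZ^TA\|_2+3\sigma.$$

*Proof.* Let $M=Z^TA$ and $\widetilde M=M\Omega_1/\sqrt{16d}$. By Proposition A.2(i), with the stated probability,
$$\tfrac14MM^T\preceq\widetilde M\widetilde M^T\preceq\tfrac94MM^T.$$
Then $\|(I-VV^T)M\|_2\le2\sigma_{k+1}(\widetilde M)\le3\sigma_{k+1}(M)\le3\sigma$, and the triangle inequality concludes. ∎

**Theorem 3.6 (Spectral error).** *Let $A\in\mathbb R^{m\times n}$ be arbitrary and assume (3.1). Algorithm 2 is a $(p,s)$-algorithm. With the exhaustive rule, its output satisfies, with probability at least $0.9$,*
$$\|A-QQ^TA\|_2\le C\Big(\sigma_{k+1}+\frac L{s^{1/4}}\|\Sigma_2\|_4+\frac{L^3}{\sqrt{ps}}\|\Sigma_2\|_F\Big).\tag{3.8}$$
*With the spectral rule, it satisfies, with probability at least $0.9$,*
$$\|A-QQ^TA\|_2\le C\Big(\sigma_{k+1}+\frac L{\min\{p,s\}^{1/4}}\|\Sigma_2\|_4+L^3\sqrt{\frac k{ps}}\,\|\Sigma_2\|_F\Big).\tag{3.9}$$

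*Proof.* The algorithm reads at most $20L^2(2L+1)\rho\le s$ rows. It computes at most $20L^2\ell+CkL^3\le p$ products.

If $\sigma=0$, line 1 finds the range almost surely, and Lemma 3.5 applies. Let $\sigma>0$, and let $K_t$ and $\Lambda_t$ refer to the basis after $t$ sweeps. Theorem 2.1 gives $\mathbb E\sqrt{\Lambda_0}\le2\sqrt n\,\sigma$. Thus $\Lambda_0\le10^4n\sigma^2$ with probability at least $0.98$. Fix such an initial basis.

By Lemma 3.4, the expectation of $\mathbf 1_{\{\Lambda_t>\Lambda_*\}}\operatorname{tr}K_t^{2L}$ decreases by a factor of at least two in every sweep. Since $\Lambda_*\ge\sigma^2$,
$$\mathbb P\big(\Lambda_{20L^2}>\Lambda_*\big)\le2^{-20L^2}\,n\,(10^4n)^{2L}\le0.01.$$
By Lemma 3.5, the final error is at most $\sqrt{\Lambda_*}+3\sigma$ with probability at least $0.9$. Substituting $\rho\ge cs/L^3$ and $\ell\ge cp/L^2$ gives both bounds. ∎

With the spectral rule, the work apart from the queries is $O((m+n)(p+s)^2)$ flops, with the usual cost for dense SVDs. The exhaustive rule makes the same number of queries, but its objective is a maximum of up to $5^\ell$ terms.

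## 4. Lower bounds

We use the $n\times n$ random matrix
$$A=G+\beta uv^T.\tag{4.1}$$
Here $G$ and $v$ are Gaussian. Each $u_i$ equals $0$ with probability $1-\delta$ and $\pm1$ with probability $\delta/2$ each. All these variables are independent, and $\sigma_2(A)\le\|G\|_2$. For $m>n$ we append zero rows, which affects none of the estimates below.

We fix the internal randomness of the algorithm. We may assume that its product vectors $x_1,x_2,\dots$ are orthonormal and that it reads no row twice. We also give it extra information: a product with $x_j$ reveals $w_j=v^Tx_j$, and reading row $i$ reveals $u_i$.

At any stage, let $X$ collect the product vectors, let $\mathcal I$ be the set of rows read, and let $\mathcal F$ be the transcript. The quantities
$$w=X^Tv,\qquad h=\sum_{i\in\mathcal I}u_i^2,\qquad\psi=\beta AXw=\beta GXw+\beta^2\|w\|^2u\tag{4.2}$$
are determined by $\mathcal F$.

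**Lemma 4.1 (Conditional distribution).** *Given $\mathcal F$, the vector $v$ and the variables $u_i$, $i\notin\mathcal I$, are mutually independent. The vector $v$ is normally distributed with covariance $(I-XX^T)/(1+\beta^2h)$. For $i\notin\mathcal I$,*
$$\mathbb P(u_i=z\mid\mathcal F)\ \propto\ \mathbb P(u_i=z)\exp\big(z\psi_i-z^2\beta^2\|w\|^2/2\big).$$

*Proof.* Every query is a function of the earlier answers. By induction on the queries, the conditional law is therefore the one obtained by treating $X$ and $\mathcal I$ as fixed.

For fixed $X$ and $\mathcal I$, condition first on $w$ and on $(u_i)_{i\in\mathcal I}$. An unread row contributes the observation $X^TG_{i:}^T+\beta u_iw$, whose only unknown parameter is $u_i$. A read row contributes an observation of $\beta u_i(I-XX^T)v$ with standard Gaussian noise on $\operatorname{Range}(X)^\perp$. Its component in $\operatorname{Range}(X)$ involves no unknown parameter. The noises are independent, so the likelihood factorizes, and Bayes' formula gives the result. ∎

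**Theorem 4.2 (Lower bounds).** *There are absolute constants $c,c_0>0$ such that the following holds whenever $1\le p,s\le c_0n$.*

*(i) For every $(p,s)$-algorithm that returns at most $c_0n$ orthonormal vectors $Q$, there is a matrix $A$ such that, with probability at least $2/3$,*
$$\|A-QQ^TA\|_2>c\left(\min\Big\{\sqrt{\frac np},\Big(\frac ns\Big)^{1/4}\Big\}+\sqrt{\frac n{ps\ln n}}\right)\sigma_2(A).$$

*(ii) For every $(p,s)$-algorithm that returns a matrix $\widehat A$ of any rank, there is a matrix $A$ such that, with probability at least $2/3$,*
$$\|A-\widehat A\|_2>c\sqrt{n/s}\;\sigma_2(A).$$

*Proof.* By averaging, it suffices to prove the claims for (4.1), with $\beta$ and $\delta$ depending only on $n,p,s$. Put $a=10^{-5}$. In all cases below $\delta n\ge a/c_0$. Hence, for small $c_0$, with probability at least $0.95$,
$$\|G\|_2\le3\sqrt n,\qquad\|v\|\ge\sqrt n/2,\qquad\|u\|^2\ge3\delta n/4.\tag{4.3}$$

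For (i), note that the final transcript satisfies
$$\mathbb E\big[\|Q^Tu\|^2\mid\mathcal F\big]\le\|\mathbb E[u\mid\mathcal F]\|^2+c_0n\max_i\operatorname{Var}(u_i\mid\mathcal F).\tag{4.4}$$
We show, for two choices of $(\beta,\delta)$, that the right-hand side is at most $\delta n/80$ with probability at least $0.9$. Markov's inequality then shows that (4.3) and $\|Q^Tu\|^2\le\delta n/4$ hold together with probability at least $0.8$. On that event, if $\vartheta:=\beta\sqrt{\delta n}\ge18$,
$$\|A-QQ^TA\|_2\ge\beta\|(I-QQ^T)u\|\,\|v\|-\|G\|_2>\Big(\frac\vartheta3-3\Big)\sqrt n\ge\frac\vartheta{18}\sigma_2(A).\tag{4.5}$$

*A flat vector $u$.* Take $\delta=1$ and $\beta^2=a\min\{1/p,1/\sqrt{sn}\}$. Since $w=X^T\mathbb E[v\mid\mathcal F]$, Lemma 4.1 and the law of total variance give
$$\mathbb E\|w\|^2\le\mathbb E\|\mathbb E[v\mid\mathcal F]\|^2\le n-\frac{n-p}{1+\beta^2s}\le p+\beta^2sn.$$
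Thus $\beta^2\|w\|^2\le40a$ with probability at least $0.95$. If (4.3) also holds, then (4.2) gives $\|\psi\|^2\le640an$. For an unread row, $\mathbb E[u_i\mid\mathcal F]=\tanh\psi_i$. The right-hand side of (4.4) is therefore at most
$$s+640an+c_0n\le n/80.$$
Here $\vartheta=\sqrt a\min\{\sqrt{n/p},(n/s)^{1/4}\}$, which is at least $18$ for small $c_0$.

*A sparse vector $u$.* Take $\delta=a/s$ and $\beta^2=a/(p\ln n)$. Call a row read a *hit* if $u_i\ne0$. Call a transcript *quiet* if it contains no hit and $|\psi_i|\le1$ for every unread row. For a quiet transcript, Lemma 4.1 gives
$$\mathbb P(u_i\ne0\mid\mathcal F)\le\frac{\delta\cosh1}{1-\delta}\le2\delta.\tag{4.6}$$

Before the first hit we have $h=0$, so each new $w_j$ is conditionally standard normal. With probability at least $0.98$, it follows that $\|w\|^2\le50p$ at all stages without a hit.

Now condition also on $u$ and $v$. While row $i$ is unread, each new value $G_{i:}x_j$ is standard normal given the past, and $w_j$ is determined by the past. Therefore $S_i=\sum_jw_jG_{i:}x_j$, stopped when row $i$ is read, is a martingale with conditionally Gaussian increments. By Proposition A.2(v), the probability that, at some stage, $\|w\|^2\le50p$ and $|S_i|\ge20\sqrt{p\ln n}$ for some unread row is at most $2n^{-3}\le0.02$.

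Outside these two exceptional events, (4.2) gives $|\psi_i|\le20\sqrt a+50a\le1$ for all unread rows, at every stage without a hit. The first hit must then be made from a quiet transcript. By (4.6), a hit from a quiet transcript occurs with probability at most $2\delta s=2a$. Hence the final transcript is quiet with probability at least $0.9$. In that case, (4.6) bounds the right-hand side of (4.4) by
$$4\delta^2n+2c_0\delta n\le\delta n/80.$$
Here $\vartheta=a\sqrt{n/(ps\ln n)}$.

Part (i) follows from (4.5) by choosing the instance with the larger $\vartheta$.

For (ii), take $\delta=1$ and $\beta^2=1/s$, and put $\widehat v=\widehat A^Tu/(\beta n)$. Given $\mathcal F$ and $u$, the vector $\widehat v$ is fixed. By Lemma 4.1, $v$ is then normal with variance at least $1/2$ in every direction of a subspace of dimension at least $n/2$. A noncentral chi-squared variable stochastically dominates the central one, so $\|v-\widehat v\|>\sqrt n/3$ with probability at least $0.9$. Since
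$$(A-\widehat A)^Tu=G^Tu+\beta n(v-\widehat v),\qquad\|u\|=\sqrt n,$$
we obtain, when (4.3) also holds,
$$\|A-\widehat A\|_2>\Big(\frac13\sqrt{\frac ns}-3\Big)\sqrt n\ge\frac1{18}\sqrt{\frac ns}\;\sigma_2(A).\qquad∎$$

The two instances explain the two tail terms in (3.8). The Schatten-4 term is needed even when all entries of the planted vector have the same modulus. The Frobenius term is the cost of locating the rows that carry it.

## 5. Applications

### 5.1. Low-rank factorizations

A basis can be completed to a factorization by sampled regression. A bound of the following form is already available from ridge leverage sampling [5]. We include a proof in the present model for completeness.

**Proposition 5.1.** *Assume (3.1) with $3C_0$ in place of $C_0$. There is a $(p,s)$-algorithm that returns a matrix $\widehat A$ of rank at most $k$ such that, with probability at least $0.8$,*
$$\|A-\widehat A\|_2\le C\big(\sigma_{k+1}+L^2\|\Sigma_2\|_F/\sqrt s\big).$$

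*Proof.* Use half of each budget to compute $Q$ satisfying (3.8), and let $R=(I-QQ^T)A$. Since $\|\Sigma_2\|_4^2\le\sigma_{k+1}\|\Sigma_2\|_F$ and $p\ge L^3$, the norm $\|R\|_2$ obeys the claimed bound.

Compute a Gaussian sketch $Y$ of $R$ with $CL$ columns. As in statement (a) in the proof of Lemma 3.3, $\pi(Y)\ge\pi(R)/3$ entrywise with probability at least $0.99$. Draw a sample $D$ of size $\lfloor s/2\rfloor$ from $\frac12\pi(Q)+\frac12\pi(Y)$, or from $\pi(Q)$ if $Y=0$. By Proposition A.1 and Markov's inequality, with probability at least $0.95$,
$$Q^TDQ\succeq I/2,\qquad\|D^{1/2}R\|_2^2\le C\big(\|R\|_2^2+L\|R\|_F^2/s\big).$$
The matrix $\widehat A=Q(Q^TDQ)^{-1}Q^TDA$ requires only the sampled rows, and
$$\|A-\widehat A\|_2=\|R-Q(D^{1/2}Q)^\dagger D^{1/2}R\|_2\le\|R\|_2+\sqrt2\,\|D^{1/2}R\|_2.$$
The result follows from (3.2) and $s\ge kL$. ∎

### 5.2. Optimal error factors

Let $\alpha_{\rm range}$ be the infimum of the numbers $\alpha$ with the following property. Some $(p,s)$-algorithm returns, for every $A\in\mathbb R^{m\times n}$, at most $k$ orthonormal vectors with $\|A-QQ^TA\|_2\le\alpha\sigma_{k+1}$, with probability at least $1/2$. Define $\alpha_{\rm matrix}$ in the same way, using $\|A-\widehat A\|_2$ with $\operatorname{rank}\widehat A\le k$.

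**Theorem 5.2 (Optimal error factors).** *Suppose that $CkL^3\le p\le c_0n$ and $CkL^6\le s\le c_0n$, and put*
$$\Gamma=\min\left\{\sqrt{\frac np},\ \Big(\frac ns\Big)^{1/4}+\sqrt{\frac n{ps}}\right\}.$$
*Then*
$$cL^{-1/2}\,\Gamma\le\alpha_{\rm range}\le CL^3\,\Gamma,\qquad\qquad c\sqrt{\frac ns}\le\alpha_{\rm matrix}\le CL^2\sqrt{\frac ns}.$$
*If $p\ge s$, the range factor $C\sqrt k\,L^3\,\Gamma$ is attained with polynomial arithmetic cost.*

*Proof.* The lower bounds follow from Theorem 4.2, since $\sigma_{k+1}\le\sigma_2$ and $k\le c_0n$.

For the upper bounds, use $\|\Sigma_2\|_F\le\sqrt n\,\sigma_{k+1}$ and $\|\Sigma_2\|_4\le n^{1/4}\sigma_{k+1}$. Theorem 2.1 with $\lfloor p/17\rfloor$ columns, Markov's inequality and Lemma 3.5 give the factor $C\sqrt{n/p}$. Bound (3.8) gives the second expression in $\Gamma$. We run whichever method has the smaller bound. Proposition 5.1 gives the matrix factor, and the last assertion follows by using (3.9) in place of (3.8). ∎

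For example, let $m=n$ be large, let $k$ be fixed, and take $p=s\approx n^{1/3}$. Up to logarithms, Algorithm 2 with the spectral rule approximates the range within a factor $n^{1/6}$, and this is optimal. Products alone cannot improve on $n^{1/3}$, by Theorem 4.2(i) with $s=1$. No SVD, CUR or other approximation of the matrix itself, computed from the same budgets, can improve on $n^{1/3}$ either.

## 6. Conclusions

For budgets between $k\operatorname{polylog}(m)$ and a small multiple of $n$, we have determined up to logarithms the worst-case spectral accuracy that forward products and row reads allow. Used together, they can approximate the range polynomially better than the matrix itself, with no assumption on coherence or singular value gaps.

The analysis counts queries in exact arithmetic. Its constants are large, and we have not tested the algorithm numerically. It remains open whether (3.8) can be attained in polynomial time for all $k$, $p$ and $s$, and which logarithmic factors are necessary.

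## Appendix A

The following standard results are used above.

**Proposition A.1 (Matrix Chernoff bounds [20, Theorem 5.1.1]).** *Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\kappa$. Then*
$$\mathbb E\|S\|_2\le2\|\mathbb ES\|_2+\kappa\ln d.$$
*If $\mathbb ES=I$, then $\mathbb P(\lambda_{\min}(S)\le1/2)\le de^{-1/(8\kappa)}$.*

**Proposition A.2 (Gaussian estimates).** *Let $g$ be a standard Gaussian vector and $t>0$.*

*(i) [21, Corollary 5.35] The singular values of a $d\times d'$ Gaussian matrix, $d\le d'$, lie within $\sqrt d+t$ of $\sqrt{d'}$, except with probability $2e^{-t^2/2}$.*

*(ii) [11, Lemma 1] For $\mu_j\ge0$, except with probability $2e^{-t}$,*
$$\Big|\sum_j\mu_j(g_j^2-1)\Big|\le2\Big(t\sum_j\mu_j^2\Big)^{1/2}+2t\max_j\mu_j.$$

*(iii) [12, Chapter 2] A $\kappa$-Lipschitz function of $g$ exceeds its median by more than $\kappa t$ with probability at most $e^{-t^2/2}$.*

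*(iv) If $G$ is Gaussian with $r$ columns and $M$ is fixed, then $\mathbb E\|M(GG^T/r-I)M^T\|_F^2\le2\|M\|_F^4/r$.*

*(v) Let $S_j$ be a martingale starting at zero, with conditionally Gaussian increments and accumulated conditional variance $V_j$. Then*
$$\mathbb P\big(|S_j|\ge t\text{ and }V_j\le V\text{ for some }j\big)\le2e^{-t^2/(2V)}.$$

Part (iv) is a fourth-moment computation. Part (v) is the maximal inequality for the martingales $\exp(\pm\lambda S_j-\lambda^2V_j/2)$ with $\lambda=t/V$.

**Proposition A.3 (Nets [21, Lemmas 5.2 and 5.4]).** *The unit sphere of $\mathbb R^\ell$ has an $\epsilon$-net with at most $(1+2/\epsilon)^\ell$ points. For symmetric $M$, the maximum of $|z^TMz|$ over a $1/4$-net is at least $\|M\|_2/2$.*

Comparing support functions shows that the convex hull of a $1/2$-net contains the ball of radius $1/2$.
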